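# The Best Coefficient-Independent Pre-Log Outer Bound for the Finite-Memory Perturbative Nonlinear Fiber Optical Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-user first-order perturbative model of cross-phase modulation with finite memory and arbitrary complex coefficients, each user being coupled to the other. Let $\Lambda=\log(P^3/2\sigma^2)$, with the power $P$ bounded away from zero. We prove that $R_i\le\Lambda$, $3R_1+2R_2\le4\Lambda$ and $2R_1+3R_2\le4\Lambda$, up to $O(\log\Lambda)$ as $\Lambda\to\infty$. We then construct a channel in this class that achieves the whole region. The high-power sum pre-log of the model always lies between $3$ and $24/5$, and both values occur. The outer bound and its tightness extend to $K$ fully coupled users.

## I. Introduction

The users of a wavelength division multiplexing (WDM) link disturb one another through cross-phase modulation (XPM). First-order perturbation theory describes the disturbance by a cubic polynomial in the transmitted symbols, and dispersion spreads its coefficients over many time lags [2], [3]. With separate transmitters and receivers, the result is an interference channel with memory.

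Multiuser analyses have usually simplified this picture. Taghavi *et al.* [4] let the receivers cooperate. Ghozlan and Kramer [5] neglected dispersion within each band and introduced interference focusing. Ramachandran, Barreiro, Liga and Alvarado [1] posed the capacity region problem for the full cubic model and gave an outer bound for its memoryless approximation. That bound has high-power pre-log $3$ per user and $6$ in total. Later work treats $K$ users under peak [6] and average [7] power constraints, keeping only the terms in which the current symbol multiplies an interfering intensity. Its outer bounds are boxes, again with pre-log $3$ per user. To our knowledge, no published converse gives a pre-log trade-off between the users for general coefficients.

In this paper we determine how far these pre-logs can be lowered when the full model is kept. We assume only finite memory and nonzero coupling in both directions. The total of $6$ can always be lowered to $24/5$, and an explicit channel shows that no smaller number is valid for the class. The same channel settles the entire pre-log region, both at high power and at low noise. A second channel has high-power sum pre-log $3$, the least possible.

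These are results about the perturbative model. Pre-logs above one reflect its failure to conserve energy [6], [8], and our extremal coefficients are not derived from a particular fiber.

## II. Channel Model

As in [1], the outputs at times $k\in[1:n]$ are

$$Y_k=X_k+\sum_{l,m,p}c^{(x)}_{l,m,p}W_{k-m}W^*_{k-p}X_{k-l}+N^{(x)}_k,\tag{1}$$

$$Z_k=W_k+\sum_{l,m,p}c^{(w)}_{l,m,p}X_{k-m}X^*_{k-p}W_{k-l}+N^{(w)}_k.\tag{2}$$

The sums run over $|l|,|m|,|p|\le L$, and the inputs vanish outside $[1:n]$. The noise samples are independent $\mathcal{CN}(0,2\sigma^2)$. The two coefficient arrays are fixed and known to all terminals, and **neither is identically zero**. In matrix form we write (1) as $Y=X+T_x(W)X+N^{(x)}$, and we define $T_w$ from (2) in the same way.

The inputs satisfy

$$\frac1n\sum_k\mathbb E|X_k|^2\le P,\qquad\frac1n\sum_k\mathbb E|W_k|^2\le P.$$

Logarithms are natural. We fix $P_0>0$ and assume throughout that

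$$P\ge P_0,\qquad\Lambda\triangleq\log\frac{P^3}{2\sigma^2}\ge2.$$

This covers both *high power* ($P\to\infty$, $\sigma$ fixed) and *low noise* ($\sigma\to0$, $P$ fixed).

The letter $C$ denotes constants that may change from line to line. They depend only on $L$, the coefficients and $P_0$, unless we say otherwise. The capacity region is monotone in each power, so unequal powers with a bounded ratio affect only $C$.

## III. Capacity Region Bounds

The two messages are independent and uniform, and are encoded and decoded separately. A pair $(R_1,R_2)$ is achievable if codes of these rates have vanishing average error probability [9, Ch. 6]. The capacity region is the closure of the achievable pairs. Define

$$\mathcal D=\{(d_1,d_2)\in[0,1]^2:\ 3d_1+2d_2\le4,\ \ 2d_1+3d_2\le4\}.$$

Its dominant vertices are $(1,\frac12)$, $(\frac45,\frac45)$ and $(\frac12,1)$.

**Theorem 1.** *Every achievable pair for (1)–(2) satisfies $R_1,R_2\le\Lambda+C$ and*

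$$\max\{3R_1+2R_2,\ 2R_1+3R_2\}\le4\Lambda+3\log\Lambda+C.\tag{3}$$

*If $c^{(x)}_{l,m,p}=0$ whenever $l\ne0$, then also*

$$R_1+R_2\le\tfrac32\Lambda+2\log\Lambda+C.\tag{4}$$

*Proof:* See Appendix B.

Bound (4) covers the simplified models of [1], [6], [7] and serves as a benchmark. The next theorem shows that it fails for the full model, where (3) is sharp. For a sequence $V$, put

$$Q_k(V)=\operatorname{Re}(V_kV^*_{k-1}),\qquad G_k(V)=\sum_{i=2}^6Q_{k-i}(V).$$

**Theorem 2.** *(i) Consider the channel*

$$\begin{aligned}Y_k&=X_k+X_kG_k(W)+X_{k-1}G_{k-6}(W)+N_k^{(x)},\\ Z_k&=W_k+W_kG_k(X)+W_{k-1}G_{k-6}(X)+N_k^{(w)},\end{aligned}\tag{5}$$

*which has the form (1)–(2) with $L=13$. For every $(d_1,d_2)\in\mathcal D$, the rates $R_i=\max\{d_i\Lambda-C,0\}$ are achievable, even under a peak power constraint $P$. Its capacity region is therefore $\Lambda\mathcal D$ to within $O(\log\Lambda)$.*

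*(ii) Let $(AV)_k=2V_k+V_{k-1}$, and consider the channel with $L=4$ given by*

$$T_x(V)=T_w(V)=jA^\dagger\operatorname{diag}\big(Q_{k-2}(AV)\big)A.\tag{6}$$

*For each fixed $P$, the rates $R_1=R_2=\max\{\frac45\Lambda-C,0\}$ are achievable, with $C$ depending on $P$.*

*Proof:* See Appendix C.

The operator in (6) is skew-Hermitian, so this channel conserves energy to first order. Imposing that property therefore does not improve the low-noise sum pre-log bound.

We next identify the opposite extreme at high power.

**Theorem 3.** *(i) In every channel (1)–(2), either user can achieve rate $\max\{\Lambda-C,0\}$ while the other has rate zero.*

*(ii) Fix $\sigma$. If (1) is*

$$Y_k=X_k(1+W_kW^*_{k-1})+N_k^{(x)},\tag{7}$$

*then $R_1+R_2\le\Lambda+2\log\Lambda+C$, with $C$ depending also on $\sigma$.*

*Proof:* See Appendix D.

In the $K$-user model, each output contains one cubic sum as in (1) for every other user.

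**Corollary 1.** *Let $K\ge2$, and allow $C$ to depend on $K$. If all $K(K-1)$ arrays are nonzero, then $R_i\le\Lambda+C$ for each user and (3) holds for each pair. If all arrays equal that of (5), the capacity region is within $O(\log\Lambda)$ of*

$$\Lambda\cdot\{d\in[0,1]^K:\ 3d_i+2d_{i'}\le4\ \text{ for all }i\ne i'\}.$$

*The largest high-power sum pre-log in this class is thus $12K/5$.*

*Proof:* See Appendix E.

The converse follows the pattern of El Gamal and Costa [10] and of Etkin, Tse and Wang [11]: one user's rate is charged to the entropy of its interference. The difficulty here is that the desired signal can hide the interference, at any amplitude scale. Lemma 2 below limits this effect for every coefficient array. The constructions use interference alignment [12]. They also adapt the idea of making the interference deterministic, which [5]–[7] do with constant amplitudes.

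## IV. Numerical Comparison

Table I lists the sum pre-logs, measured against $\log(P/\sigma^2)$.

**Table I. Two-user sum pre-logs**

| | High power | Low noise |
|---|---|---|
| Outer bound of [1], memoryless model | $6$ | $2$ |
| Maximum over all channels (1)–(2) | $24/5$ | $8/5$ |
| Channels with only $l=0$ terms | $\le9/2$ | $\le3/2$ |
| Minimum over all channels (1)–(2) | $3$ | not determined here |

By Theorem 3(i), the single-user pre-log of [1] is exact for every array. All the room for improvement in pre-log lies in the trade-off between the users. Indeed, the sum bound stated in [1] is at least the sum of its two single-user bounds, by the arithmetic–geometric mean inequality.

The fraction $4/5$ can be seen by counting. In (5), let both users leave every fifth symbol empty. A period of five symbols has ten real dimensions and five interfering forms $Q_k$. The interferer's empty symbol cancels two of the forms. The desired user's empty symbol hides one combination of the other three. The two remaining interference dimensions fit exactly beside eight data dimensions.

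## V. Conclusions

The polygon $\mathcal D$ is the smallest pre-log outer bound valid for all finite-memory channels (1)–(2) with nonzero coupling. Memory can raise the high-power sum pre-log to $24/5$, above that of every memoryless approximation, and can reduce it to $3$, where time sharing is optimal in pre-log.

Our constants are not optimized and are not claimed to be uniform in the coefficients or in $L$. It remains open whether the $\log\Lambda$ terms are needed, and what the exact region is for a prescribed array.

## Appendix A: Notation and Two Lemmas

Put $x=X/\sqrt P$, $w=W/\sqrt P$, $y=Y/P^{3/2}$ and $z=Z/P^{3/2}$. With $\varepsilon=1/P\le1/P_0$ and $\delta=e^{-\Lambda/2}\le1/e$,

$$y=\varepsilon x+T_x(w)x+\delta\xi,\qquad z=\varepsilon w+T_w(x)w+\delta\xi'.$$

Every vector denoted by $\xi$, with any decoration, is $\mathcal{CN}(0,I_n)$ and independent of all else. Each real noise coordinate has entropy $-\Lambda/2+\frac12\log(\pi e)$. Hence any $r$ real coordinates of an output have entropy at least $-r\Lambda/2$, even given the inputs and the other coordinates. We call this the *noise bound*.

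For given $P$ and $\sigma$, we take $n$ so large that Fano terms, and edge terms such as $L\Lambda$, are absorbed in $Cn$.

Call a random sequence $(V_k)$ *tame* if $\sum_k\mathbb E\log(1+|V_k|)\le Cn$. The normalized inputs and the noises are tame by Jensen's inequality. Sums and products of tame sequences are tame, because both $1+|a+b|$ and $1+|ab|$ are at most $(1+|a|)(1+|b|)$. We write $U_k\lesssim V_k$ if $U_k\le\tau_kV_k$ for a nonnegative tame sequence $(\tau_k)$. No input moment beyond the second is used.

**Lemma 1.** *A complex random variable $V$ with a density satisfies*

$$h(V)\le3\,\mathbb E\log(1+|V|)+\log\pi,\tag{8}$$

$$h(V)\le2\,\mathbb E\log(\delta+|V|)+\mathbb E\log(1+|V|)+\log(2\pi\Lambda).\tag{9}$$

*Proof:* We use $h(V)\le-\mathbb E\log q(V)$ for a test density $q$, as in duality bounds [13]. Take $q$ proportional to $(1+|v|)^{-3}$, and then to $(\delta+|v|)^{-2}(1+|v|)^{-1}$. The first function integrates to $\pi$. The second has integral at most

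$$2\pi\int_0^\infty\frac{dr}{(\delta+r)(1+r)}=\frac{\pi\Lambda}{1-\delta}\le2\pi\Lambda.\qquad\blacksquare$$

In particular, a tame vector $V\in\mathbb C^n$ has $h(V)\le Cn$ and $h(\delta V)\le-n\Lambda+Cn$.

**Lemma 2.** *Fix integers $u$ and $\Delta\ge0$. Let $\mathcal K$ be a set of integers $k$ with $k-u,\ k-u+\Delta\in[1:n]$. For $k\in\mathcal K$, let $S_k$ be an $n\times n$ Hermitian matrix such that*

- *$S_k[i,i']=0$ for $|i-i'|>\Delta$;*
- *$S_k[i,i+\Delta]=0$ for $i>k-u$.*

*Put $b_k=S_k[k-u,k-u+\Delta]$. Let $\omega\sim\mathcal{CN}(0,I_n)$ and $\nu_k\sim\mathcal N(0,\frac12)$ be independent. Then the joint density $q$ of $(\omega^\dagger S_k\omega+\delta\nu_k)_{k\in\mathcal K}$ satisfies, for an absolute constant $C$,*

$$\sup q\le\prod_{k\in\mathcal K}\frac{C\log(e+|b_k|/\delta)}{\delta+|b_k|}.$$

*Proof:* For real $\lambda_k$, let $H=\sum_k\lambda_kS_k$. Diagonalizing $H$ gives the classical formula $\mathbb Ee^{j\omega^\dagger H\omega}=1/\det(I-jH)$ [14]. Expanding in principal minors and applying Cauchy–Binet,

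$$|\det(I-jH)|^2=\det(I+HH^\dagger)=\sum_{|\mathcal I|=|\mathcal J|}|\det H_{\mathcal I,\mathcal J}|^2.$$

Keep only the terms with $\mathcal I\subseteq\mathcal K-u$ and $\mathcal J=\mathcal I+\Delta$. By the first hypothesis, these submatrices are triangular. Therefore

$$|\det(I-jH)|^2\ge\prod_{k\in\mathcal K}\big(1+|H[k-u,k-u+\Delta]|^2\big).$$

By the second hypothesis, $H[k-u,k-u+\Delta]=b_k\lambda_k+t_k$, where $t_k$ depends only on the $\lambda_{k'}$ with $k'>k$. Apply Fourier inversion and integrate in increasing order of $k$. This gives

$$\sup q\le\prod_{k\in\mathcal K}\ \sup_{t\in\mathbb C}\frac1{2\pi}\int_{\mathbb R}\frac{e^{-\delta^2\lambda^2/4}}{\sqrt{1+|b_k\lambda+t|^2}}\,d\lambda.$$

If $|b_k|\le\delta$, the integral is at most $2\sqrt\pi/\delta$. Otherwise, use $|b_k\lambda+t|\ge|b_k||\lambda-\lambda_0|$ with $\lambda_0=-\operatorname{Re}(t/b_k)$. The range $|\lambda-\lambda_0|\le1/\delta$ contributes at most $2\operatorname{arsinh}(|b_k|/\delta)/|b_k|$, and its complement at most $2\sqrt\pi/|b_k|$. ∎

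## Appendix B: Proof of Theorem 1

Let $x,w$ be the independent normalized codewords. Define $\tilde x=x+\delta\xi_x$ and $\tilde w=w+\delta\xi_w$.

**Step 1: rates force input entropy.** We have

$$\begin{aligned}nR_2&\overset{(a)}\le I(w;z|x)+Cn\\&\le I(w;\tilde w)+h(z|x,\tilde w)-h(\delta\xi')+Cn\\&\overset{(b)}\le I(w;\tilde w)+Cn\ \le\ h(\tilde w)+n\Lambda+Cn.\end{aligned}\tag{10}$$

Here (a) uses Fano's inequality and independence. Step (b) holds because $(z-\varepsilon\tilde w-T_w(x)\tilde w)/\delta$ is tame. In the same way,

$$nR_1\le h(\tilde x)+n\Lambda+Cn.\tag{11}$$

Since $\tilde x$ and $\tilde w$ are tame, $R_1,R_2\le\Lambda+C$.

**Step 2: input entropy forces interference entropy.** Write $c=c^{(x)}$, and call $(m,p)$ active if some $c_{l,m,p}$ is nonzero. Let $\Delta$ be the largest $|m-p|$ over active pairs. Among the active pairs attaining it, choose $(m_0,p_0)$ to minimize $u=\max(m_0,p_0)$. With $\mathcal K=[L+1:n-L]$, put

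$$a_k=\sum_lc_{l,m_0,p_0}x_{k-l},\qquad J=\sum_{k\in\mathcal K}\mathbb E\log(\delta+|a_k|).$$

We claim that

$$h(y|x)\ge h(\tilde w)+J-\tfrac n2\Lambda-n\log\Lambda-Cn.\tag{12}$$

Let $\tilde y=T_x(\tilde w)x+\delta\xi''$. The vector $(\tilde y-y+\varepsilon x)/\delta$ is tame. Together with the noise bound, this gives

$$h(\tilde y|x)-h(y|x)=h(\tilde y|y,x)-h(y|\tilde y,x)\le Cn.\tag{13}$$

Now fix the value of $x$. For $k\in\mathcal K$ we have $(T_x(\tilde w)x)_k=\tilde w^\dagger M_k\tilde w$, where

$$M_k[k-p,k-m]=\sum_lc_{l,m,p}x_{k-l}.$$

The matrix $M_k$ vanishes at distance more than $\Delta$ from its diagonal. By the choice of $u$, both $M_k[i,i+\Delta]$ and $M_k[i+\Delta,i]$ vanish for $i>k-u$. At $i=k-u$, one of these entries equals $a_k$.

For $\theta_k\in\{1,j\}$, the matrices $S_k=\frac12(\theta_kM_k+\theta_k^*M_k^\dagger)$ therefore satisfy the hypotheses of Lemma 2. Since $|a+b^*|+|a-b^*|\ge2\max(|a|,|b|)$, we can choose $\theta_k$, depending on $x$, so that $|b_k|\ge|a_k|/2$.

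Let $U_k=\operatorname{Re}(\theta_k\tilde y_k)=\tilde w^\dagger S_k\tilde w+\delta\nu_k$ for $k\in\mathcal K$. For the fixed $x$,

$$-h(U)-\log\sup q\ \le\ D(P_U\|q)\ \overset{(a)}\le\ D(P_{\tilde w}\|P_\omega)\ \overset{(b)}\le\ -h(\tilde w)+Cn.$$

Here (a) is data processing, using the independence of $\tilde w$ and $x$, and (b) uses $\mathbb E\|\tilde w\|^2\le2n$.

As $\Lambda\ge2$, we have $\log(e+|b_k|/\delta)\le\Lambda(1+|b_k|)$. The sequence $(b_k)$ is tame. Applying Lemma 2 and averaging over $x$ thus yields

$$h(U|x)\ge h(\tilde w)+J-n\log\Lambda-Cn.$$

Apply the noise bound to the other $n+2L$ real coordinates of $\tilde y$, and then use (13). This proves (12).

**Step 3: hiding the interference costs entropy.** Let $\tilde a_k=\sum_lc_{l,m_0,p_0}\tilde x_{k-l}$, and let $l_0$ be the least $l$ with $c_{l,m_0,p_0}\ne0$. Given the earlier entries of $\tilde x$, the variable $\tilde a_k$ is an affine function of $\tilde x_{k-l_0}$ with a fixed nonzero slope. Hence

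$$h(\tilde x)\overset{(a)}\le\sum_{k\in\mathcal K}h(\tilde a_k)+Cn\overset{(b)}\le2J+n\log\Lambda+Cn.\tag{14}$$

Here (a) is the chain rule, with (8) applied to the $2L$ remaining entries. Step (b) follows from (9) and $\delta+|\tilde a_k|\lesssim\delta+|a_k|$.

**Step 4: combining the bounds.** By Fano's inequality,

$$\begin{aligned}2nR_1&\le2h(y)-2h(y|x)+Cn\\&\overset{(a)}\le-2h(\tilde w)-2J+n\Lambda+2n\log\Lambda+Cn\\&\overset{(b)}\le-2h(\tilde w)-h(\tilde x)+n\Lambda+3n\log\Lambda+Cn\\&\overset{(c)}\le-2nR_2-nR_1+4n\Lambda+3n\log\Lambda+Cn.\end{aligned}$$

Here (a) uses (12) and the tameness of $y$, (b) uses (14), and (c) uses (10) and (11). Exchanging the users completes the proof of (3).

If only $l=0$ occurs, then $a_k$ is a fixed nonzero multiple of $x_k$, so $\delta+|y_k|\lesssim\delta+|a_k|$. Lemma 1 gives $h(y)\le2J+n\log\Lambda+Cn$. By (12),

$$nR_1\le J-h(\tilde w)+\tfrac n2\Lambda+2n\log\Lambda+Cn.$$

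Since $J\le Cn$, (10) now gives (4). ∎

## Appendix C: Proof of Theorem 2

Separating blocks of length $n$ by $L$ zeros produces a memoryless interference channel on blocks. For independent inputs, single-user decoding achieves all rates below $I(x;y)/(n+L)$ and $I(w;z)/(n+L)$ [9, Ch. 6]. All normalized inputs below have modulus at most one. We use the following criterion.

**Criterion.** *Suppose that $h(y)\ge-Cn$. Suppose also that, given $x$, the noiseless output lies in a real affine space of dimension $\kappa$. Then $I(x;y)\ge(n-\kappa/2)\Lambda-Cn$.*

To see this, fix $x$ and split $y$ orthogonally. The component along that space has second moment at most $Cn$, and so entropy at most $Cn$. The other $2n-\kappa$ coordinates are constants plus noise. Thus $h(y|x)\le-(n-\kappa/2)\Lambda+Cn$.

Below, $\eta>0$ is a small constant, and an $\eta$-square is an axis-parallel square of side $\eta$.

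**The point $(\frac45,\frac45)$ for (5).** Let $5$ divide $n$. Each user fills positions $5t+1,\dots,5t+5$ with $(v_1,v_2,v_3,v_4,0)$, independently for each $t$, where

$$v_1=\zeta_1,\qquad v_i=\zeta_i/v^*_{i-1}\quad(i=2,3,4).$$

The $\zeta_i$ are independent and uniform on $\eta$-squares centered at $\frac12,\frac14,\frac14,\frac j4$ respectively. Then $(v_1,\dots,v_4)$ has a bounded density and lies near $(\frac12,\frac12,\frac12,\frac j2)$. Also $Q_{5t}=Q_{5t+1}=0$, while the forms $Q_{5t+i}=\operatorname{Re}\zeta_i$, $i=2,3,4$, are independent and uniform.

At receiver 1, write $Q_k=Q_k(w)$ and $G_k=G_k(w)$. Then

$$G_{5t+1}=G_{5t+2}=G_{5t+3}=\alpha_t\triangleq Q_{5t-3}+Q_{5t-2}+Q_{5t-1},$$

$$G_{5t+4}=\beta_t\triangleq Q_{5t-2}+Q_{5t-1}+Q_{5t+2}.$$

The gain $G_{5t}$ multiplies only $x_{5t}$ and $x_{5t+5}$, which are zero. Given $x$, the noiseless output is thus affine in the $\alpha_t$ and $\beta_t$. We may take $\kappa=2n/5$, and it remains to prove $h(y)\ge-Cn$.

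Fix $t\ge2$. Condition on $x_k$ and $\xi_k$ for $k\le5t$, and on $Q_k$ for $k\le5t-3$. These determine $y_1,\dots,y_{5t}$, as well as $\alpha'=\alpha_{t-1}$ and $\beta'=\beta_{t-1}$. Put $v_i=x_{5t+i}$. The vector $(v_1,\dots,v_4,\alpha_t,\beta_t)$ has a bounded conditional density, because $Q_{5t-1}$ and $Q_{5t+2}$ are still independent and uniform.

With $s=\varepsilon+\alpha_t$, the next five noiseless outputs are

$$F_1=sv_1,\quad F_2=sv_2+\alpha'v_1,\quad F_3=sv_3+\alpha'v_2,$$

$$F_4=(\varepsilon+\beta_t)v_4+\alpha'v_3,\quad F_5=\beta'v_4.$$

This is a map between real spaces of dimension ten. The block of its Jacobian taking $(v_1,\dots,v_4)$ to $(F_1,F_2,F_3,F_5)$ has determinant $s^6\beta'^2$. With these four outputs held fixed,

$$v_4=\frac{F_5}{\beta'},\qquad v_3(s)=\frac{F_3}s-\frac{\alpha'F_2}{s^2}+\frac{\alpha'^2F_1}{s^3}.$$

The derivatives of $F_4$ in $\alpha_t$ and $\beta_t$ are then $\alpha'\,dv_3/ds$ and $v_4$. The full Jacobian determinant therefore has modulus

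$$s^3\alpha'\beta'^2\,\Big|\operatorname{Im}\big[v_4^*(s^2v_3-s\alpha'v_2+\alpha'^2v_1)\big]\Big|.\tag{15}$$

At the centers of the squares, $\alpha'=\beta'=\frac12$ and $s\ge\frac12$, and the last factor is $\frac14(s^2-\frac s2+\frac14)\ge\frac1{16}$. By compactness, one choice of $\eta$ keeps (15) bounded away from zero for all $\varepsilon\in[0,1/P_0]$.

The map is at most three-to-one. Indeed, a preimage of $F$ satisfies

$$\operatorname{Im}(v_4^*F_4)=\alpha'\operatorname{Im}\big(v_4^*v_3(s)\big).$$

The right side is a polynomial of degree at most three in $1/s$. It is nonconstant because (15) is nonzero. Once $s$ is known, all the other variables are determined.

By change of variables, $F$ has a bounded conditional density. Each block with $t\ge2$ therefore contributes at least $-C$ to the chain rule for $h(y)$. The noise bound covers the first ten outputs. The criterion gives $I(x;y)\ge\frac45n\Lambda-Cn$, and user 2 is symmetric.

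**The point $(1,\frac12)$ for (5).** Let the $x_k$ be independent and uniform on the $\eta$-square centered at $\frac12$. Let $w_k=r_ke^{j\phi_k}$, with the $r_k$ independent and uniform on $[\frac12,1]$, and

$$\phi_1=0,\qquad\phi_k=\phi_{k-1}+\arccos\frac1{8r_kr_{k-1}}.$$

Then $Q_k(w)=\frac18$ for $2\le k\le n$, so $\kappa=0$ at receiver 1. For $k\ge8$, the new symbol $x_k$ enters $y_k$ with coefficient $\varepsilon+\frac58$. The chain rule gives $h(y)\ge-Cn$, and hence $I(x;y)\ge n\Lambda-Cn$.

Given $w$, the noiseless output of receiver 2 is affine in the real numbers $Q_k(x)$, so we may take $\kappa=n$. For $k\ge8$, condition on $r_1,\dots,r_{k-1}$, on $x_1,\dots,x_{k-3}$ and on the earlier noise. These determine the earlier outputs. The pair $(r_k,G_k(x))$ has a bounded conditional density, and $G_k(x)$ is near $\frac54$.

The unknown part of the noiseless output is $r_k(\varepsilon+G_k(x))e^{j\phi_k}$. Its argument determines $r_k$, with $d\phi_k/dr_k\ge\frac18$, and its modulus then determines $G_k(x)$. This map is injective, and its Jacobian determinant has modulus $r_k^2(\varepsilon+G_k(x))\,d\phi_k/dr_k$, which is bounded below. Hence $h(z)\ge-Cn$ and $I(w;z)\ge\frac n2\Lambda-Cn$.

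Symmetry and time sharing complete part (i).

**The channel (6).** Now $\varepsilon>0$ is fixed. Draw $x'$ and $w'$ as in the first scheme. Send $x_k=(x'_k-x_{k-1})/2$, and likewise $w_k$. These symbols have modulus at most one, and $Ax=x'$, $Aw=w'$ on $[1:n]$.

Put $g_k=Q_{k-2}(w')$. The product $g_kx'_k$ vanishes unless $k\equiv1,4\pmod5$, so we may take $\kappa=2n/5+1$, the extra dimension accounting for the block edge.

Let $y'=Ay$, using the $n\times n$ section of $A$. Then $h(y)=h(y')-n\log4$, and the filtered noise has covariance at least $\delta^2I$. The filter $AA^\dagger$ has taps $(2,5,2)$.

For $0\le t\le n/5-2$, put $v_i=x'_{5t+i}$, $a=g_{5t+4}$ and $b=g_{5t+6}$. The noiseless entries of $y'$ at positions $5t+3,\dots,5t+7$ are

$$\varepsilon v_3+2jav_4,\quad(\varepsilon+5ja)v_4,\quad2j(av_4+bv_6),\quad(\varepsilon+5jb)v_6,\quad\varepsilon v_7+2jbv_6.$$

Given $(a,b)$, the four outer entries are an invertible linear function of $(v_3,v_4,v_6,v_7)$. With those entries held fixed, the derivatives of the middle entry in $a$ and $b$ are

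$$\frac{2j\varepsilon v_4}{\varepsilon+5ja}\qquad\text{and}\qquad\frac{2j\varepsilon v_6}{\varepsilon+5jb}.$$

At the center $(v_4,v_6,a,b)=(\frac j2,\frac12,\frac14,0)$, their ratio is $j\varepsilon/(\varepsilon+5j/4)$, which is not real. By the inverse function theorem, for small $\eta$ the block map is injective with Jacobian determinant bounded away from zero.

Different blocks use disjoint variables, whose joint density is at most $C^n$. The noise bound covers the five remaining outputs. Thus $h(y')\ge-Cn$, and the criterion proves (ii). ∎

## Appendix D: Proof of Theorem 3

**(i)** Let $l_0$ be the least $l$ occurring in $c=c^{(x)}$. Reversing time if necessary, we may assume $l_0\le0$.

Consider sequences $v$ of period $N=2L+1$. Each of the $N$ forms $f_k=\sum_{m,p}c_{l_0,m,p}v_{k-m}v^*_{k-p}$ is a nonzero polynomial in the real and imaginary parts of $v$. Fix $v$ with $|v_k|\le1$ and $\mu=\min_k|f_k|>0$.

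User 2 sends the known sequence $w=\sqrt\tau\,v$, with $\tau\in[\frac12,1]$. For $k\in[L+1:n-L]$, the latest symbol of $x$ appearing in $y_k$ is $x_{k-l_0}$. Its coefficient is $\varepsilon\mathbf 1\{l_0=0\}+\tau f_k$.

For each residue of $k$, the values of $\tau$ that make this coefficient smaller than $\mu/(8N)$ in modulus have measure at most $1/(4N)$. Some $\tau$ avoids all $N$ of these sets. Take the $x_k$ independent and uniform on the unit disc. The chain rule gives $h(y)\ge-Cn$, and the criterion of Appendix C applies with $\kappa=0$. The other user is treated in the same way.

**(ii)** By Fano's inequality and (10),

$$\begin{aligned}n(R_1+R_2)&\le I(x;y)+I(w;y,\tilde w|x)+Cn\\&=I(x,w;y)+I(w;\tilde w|x,y)+Cn\\&\le2n\Lambda+\sum_k\big[h(y_k)+h(\tilde w_k|x_k,y_k,\tilde w_{k-1})\big]+Cn,\end{aligned}\tag{16}$$

where $\tilde w_0=0$.

Put $t_k=|x_k\tilde w_{k-1}|$ and $\hat w_k=(y_k-\varepsilon x_k)/(x_k\tilde w^*_{k-1})$, with $\hat w_k=0$ if $t_k=0$. Let $e_k$ be whichever of $\tilde w_k$ and $\tilde w_k-\hat w_k$ has smaller modulus. Revealing this binary choice gives

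$$h(\tilde w_k|x_k,y_k,\tilde w_{k-1})\le h(e_k)+\log2.$$

By (7), $|y_k-\varepsilon x_k-x_k\tilde w_k\tilde w^*_{k-1}|\lesssim\delta$. Writing $B_k=\delta+|\tilde w_k|$ and $E_k=\delta+|e_k|$, we obtain

$$E_k\le B_k,\qquad t_kE_k\lesssim\delta,\qquad\delta+|y_k|\lesssim\delta+t_kB_k+\varepsilon|x_k|.$$

Put $\rho_k=(B_k/B_{k-1})^{1/2}$. Since $B_k=\rho_k(B_kB_{k-1})^{1/2}\lesssim\rho_k$,

$$(\delta+t_kB_k)E_k\lesssim\delta B_k\lesssim\delta\rho_k.$$

Also $|x_k|E_k\lesssim B_k$ and $|x_k|E_k\lesssim\delta/B_{k-1}$. Taking the geometric mean gives $|x_k|E_k\lesssim\delta^{1/2}\rho_k$. As $\sigma$ is fixed, $\varepsilon/\delta^{1/2}=(2\sigma^2P)^{-1/4}$ is bounded. Altogether,

$$(\delta+|y_k|)(\delta+|e_k|)\lesssim\delta\rho_k.$$

Apply (9) to $y_k$ and $e_k$. The terms $\log\rho_k$ telescope, so the sum in (16) is at most

$$-n\Lambda+\mathbb E\log(B_n/B_0)+2n\log\Lambda+Cn.$$

Since $B_0=\delta$, the expectation is at most $\Lambda/2+Cn$. Substituting in (16) and letting $n\to\infty$ proves (ii). ∎

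## Appendix E: Proof of Corollary 1

For the converse, select two users $x,w$ and condition Appendix B on all the other inputs. Those inputs are tame and independent of $(x,w)$, so Step 1 and the bound $h(y)\le Cn$ persist. Given also $x$, the additional terms in $y$ are known. Thus (12) and (14) are unchanged, and (3) follows.

For achievability, $G_k$ becomes a sum over the interferers. Suppose first that all users employ the period-five scheme. The sums $\alpha_t,\beta_t$ still describe all the visible interference. They have bounded conditional densities and lie near $(K-1)/2$. At the centers, the last factor of (15) is $\frac14(s^2-s\alpha'+\alpha'^2)>0$. The same argument gives every user $\frac45\Lambda-C$.

Next let one user employ the distribution of $x$ from the second scheme, and let all the others independently employ that of $w$. The extra users add only deterministic nonnegative gains. This achieves the point $(1,\frac12,\dots,\frac12)$ and its permutations, up to a constant loss in each rate.

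Finally, take $d$ in the stated polytope, with largest coordinate $d_1$. If $d_1\le\frac45$, the first point dominates $d$. Otherwise every other coordinate is at most $(4-3d_1)/2$, so a convex combination of the two points dominates $d$. Summing the pairwise constraints gives $\sum_id_i\le4K/5$, with equality at the first point. ∎
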